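# Can Any Loss Function Invert Leverage Scores Without Spurious Minima?

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Song, Wang, Yin and Yu asked how to recover a parameter $x^*\in\mathbb R^d$ from the leverage scores $\sigma(x^*)$ of $\mathrm{diag}(Ax^*-b)^{-1}A$. They analyze gradient descent and Newton's method for a regularized square loss. We show that global convergence fails without the regularizer, and that no other loss repairs it. Consider
$$\min_x\ D(\sigma(x),\sigma(x^*)),$$
where $D$ is any continuous function that strictly decreases to zero as its first argument moves straight toward its second. In every dimension $d\ge2$, we construct an open set of instances on which this problem has a spurious local minimum. The scores are exact, the search is confined to the polytope containing $x^*$, and the solution there is unique. Every separable loss can have $2^{\lfloor d/2\rfloor}-1$ spurious minima. The square loss can have $\Omega(n/d)^{\lfloor d/2\rfloor}$ of them, each behind a barrier of constant height. The impossibility result is sharp in two respects: it fails for $d=1$, and it fails if the loss may depend on $A$.

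## 1 Introduction

Leverage scores measure how much each row of a matrix contributes to its column space. Li, Song, Wang, Yin and Yu [LSW+24] asked whether the parameter that generated them can be recovered, with applications to data recovery and privacy. We study a favorable version of their problem, in which the scores are exact and the signs of $Ax^*-b$ are known.

**Definition 1.1** (Inverting leverage scores on a polytope). An *instance* consists of $A\in\mathbb R^{n\times d}$ with nonzero rows, $b\in\mathbb R^n$, and a point $x^*$ of $P:=\{x:Ax>b\}$, where $P$ is bounded. Let
$$s(x):=Ax-b,\qquad A(x):=\mathrm{diag}(s(x))^{-1}A,$$
and let $\sigma(x)\in\mathbb R^n$ be the diagonal of $A(x)(A(x)^\top A(x))^{-1}A(x)^\top$. The goal is to find $x^*$ from $A$, $b$ and $c:=\sigma(x^*)$.

The guarantees of [LSW+24] concern $\frac12\|\sigma(x)-c\|_2^2+\frac12\|WAx\|_2^2$, where the diagonal matrix $W$ is chosen to make the sum convex. The point $x^*$ is not stationary for this objective unless $WAx^*=0$. To recover $x^*$, one would like to drop the regularizer, changing the loss if necessary.

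There is a precedent. For a single neuron, the square loss can have exponentially many local minima [AHW95], but a *matching loss* removes them for all data at once [HKW95]. For softmax models the matching loss is relative entropy [KW01], and leverage score models have been studied as analogues of softmax models [GSY24]. We ask whether leverage scores have such a loss.

**Challenge and Contribution.** They do not. The difficulty is that we assume no formula for the loss. It need not be convex, differentiable, separable or symmetric in the rows, so an instance cannot be checked by computing a Hessian. We instead choose a score vector that is extremal for the loss and build a polytope around it.

**Our Result.** A *loss* is a continuous function $D(p,c)$ that strictly decreases to zero as $p$ moves straight toward $c$ (Definition 4.1).

**Theorem 1.2** (Main result, informal version of Theorems E.1 and E.2). Let $d\ge2$ and $n=2d+20000$. For every loss $D$, there is an open set of instances on which $D(\sigma(x),c)$ has a local minimum that is not global. For every separable loss, there is an instance with $O(d)$ rows and at least $2^{\lfloor d/2\rfloor}-1$ such minima.

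For the loss of [LSW+24] we obtain explicit bounds.

**Theorem 1.3** (Square loss, informal version of Theorem E.3). For $d\ge2$, the square loss can have $(n/17d)^{\lfloor d/2\rfloor}$ spurious minima, each behind a barrier of height $0.1$. With probability $0.99$, gradient flow from a random point keeps $\sigma(x)/d$ at total variation distance at least $0.3$ from $c/d$ forever. So does gradient flow on the regularized objective from the origin, for every $W$.

Theorem 1.2 cannot be extended to $d=1$, or to losses that depend on $A$.

**Theorem 1.4** (Sharpness, informal version of Lemmas B.1 and B.2). For $d=1$, the square loss has no critical point in $P$ other than $x^*$. For every $d$ and every $A$ in general position, there is a loss $D_A$ with no spurious minimum in $P$ for any $b$ and $x^*$.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $p[I]=\sum_{i\in I}p_i$. The rows of $A$ are $a_i^\top$, and $A_I$ consists of the rows in $I$. The all-ones vector is $\mathbf 1$, the standard basis vectors are $e_i$, and $\|v\|_M=(v^\top Mv)^{1/2}$.

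**Roadmap.** Section 2 discusses related work, and Section 3 explains the constructions. Section 4 defines losses and traps. Section 5 concludes. The appendix contains the formal statements and all proofs.

## 2 Related Work

**Leverage Score Inversion.** The problem is due to [LSW+24]. Li, Song, Xu and Yin [LSXY24] invert the gradient of its objective, again using a regularizer and a good initial point. Gu, Song and Yin [GSY24] study hypothesis testing for leverage score models. To our knowledge, spurious minima have not previously been exhibited for this problem.

**Matching Losses and Spurious Minima.** Auer, Herbster and Warmuth [AHW95] multiply local minima by placing copies of a small example in separate coordinates. We borrow this step. Neural networks have spurious minima even on realizable data [YSJ19]. The closest results that cover broad classes of losses are those of He, Wang and Tao [HWT20] and of Christof and Kowalczyk [CK22]. They use activations with an affine piece, on which the network behaves as a linear model. That mechanism is unavailable here, since $\sigma$ is real analytic and injective on $P$.

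**Frame Scaling.** When the row weights are unconstrained, attaining prescribed leverage scores is the frame scaling problem [Bar98, For02, DR24]. The loss $D_A$ in Theorem 1.4 comes from its standard convex potential. Our analysis of $D_A$ adapts the gross substitutes argument of Arrow, Block and Hurwicz [ABH59].

## 3 Technique Overview

**Choosing the Instance from the Loss.** We place a small piece $\Omega$ of a sphere around a nearly uniform target $c$. The radius is measured by the total deficit of the 200 most negative coordinates of $p-c$. Given $D$, let $p$ minimize $D(\cdot,c)$ on $\Omega$.

We build a polygon with two marked points, whose scores are arbitrarily close to $c$ and $p$. A line separates these points. Every score vector on the line either lies radially beyond $\Omega$ or lies far from $c$. In both cases its loss exceeds $D(p,c)$, so the line is a barrier.

**Forcing a Detour.** The polygon is a long, slowly narrowing strip. Half of the rows form its sides, and the other half close its wide end. Two of the closing rows are slightly tilted and set back.

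As $x$ approaches that end, the setback lowers their scores linearly in the inverse distance, while the tilt raises them quadratically. Their scores therefore dip and recover. We choose the closing rows according to $p$, so that the dip increases the deficit by a constant factor. We assign the other rows to the two sides so that moving across the strip cannot cancel this increase.

**Deep Traps for the Square Loss.** We attach a shallow pocket to each edge of a regular polygon. Inside a pocket, and in the middle of the polygon, the leverage is spread over many rows. At the mouth of a pocket, two rows carry almost a full unit of it. The square loss penalizes this concentration.

## 4 Problem Formulation

Let $\Delta:=\{p\in(0,1)^n:\sum_ip_i=d\}$. Every $x\in P$ has $\sigma(x)\in\Delta$. Indeed, $\sigma_i(x)=1$ would put $e_i$ in the column space of $A$ and make $P$ unbounded.

**Definition 4.1** (Loss). A *loss* is a continuous function $D:\Delta\times\Delta\to[0,\infty)$ with $D(c,c)=0$ and
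$$D(c+\theta(p-c),c)<D(p,c)\qquad\text{for all }p\ne c\text{ and }0\le\theta<1.\tag{1}$$
It is *separable* if $D(p,c)=\sum_i\ell(p_i,c_i)$, where $\ell$ is continuous on $(0,1)^2$, vanishes on the diagonal, and strictly increases as its first argument moves away from its second.

Examples include all norms of $p-c$, relative entropy in either order, and Hellinger distance. Bregman divergences of smooth functions with positive definite Hessian also qualify, in either order. We write $L(x):=D(\sigma(x),\sigma(x^*))$.

**Definition 4.2** (Basin and trap). A *basin of depth* $\delta>0$ is a nonempty open set $U$, with compact closure $\overline U\subset P$, such that
$$\min_{\partial U}L\ge\min_{\overline U}L+\delta.$$
It is a *trap* if $x^*\notin\overline U$.

Every trap contains a local minimizer of $L$. This minimizer is not global, because $x^*$ is the only zero of $L$ in $P$ (Lemma B.1).

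## 5 Conclusion

In every dimension $d\ge2$, no fixed loss on score vectors makes leverage score inversion free of spurious minima. A global guarantee for descent must restrict the instance, assume a good initial point, or use an objective that depends on more than the scores.

These results concern the optimization landscape and do not imply computational hardness. For a general loss, the depth of our traps depends on the loss, and we have not optimized the number of rows. We leave open whether every nonseparable loss has exponentially many traps, and whether the exponent $\lfloor d/2\rfloor$ in Theorem 1.3 is optimal.

# Appendix

**Roadmap.** Section A collects basic facts. Section B proves uniqueness and the two sharpness results. Sections C and D construct the polygons for a general loss and for the square loss. Section E proves the main theorems.

## A Preliminary

For $I\subseteq[n]$, let $H_I(x):=\sum_{i\in I}a_ia_i^\top/s_i(x)^2$, and let $H:=H_{[n]}$. The following facts are standard.

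**Fact A.1.**

- **Part 1.** Leverage scores are continuous on matrices of full column rank, and are unchanged by invertible column operations. The scores of a product polytope are the concatenated scores of its factors.
- **Part 2.** $\|a_i\|_{H^{-1}}=s_i\sqrt{\sigma_i}\le s_i$.
- **Part 3.** $\sigma[I]=\mathrm{tr}(H^{-1}H_I)\ge v^\top H_Iv/v^\top Hv$ for every $v\ne0$.
- **Part 4.** For $X,Y\succeq0$ with $X+Y\succ0$, the quantity $\mathrm{tr}((X+Y)^{-1}X)=d-\mathrm{tr}((X+Y)^{-1}Y)$ is nondecreasing in $X$ and nonincreasing in $Y$.

**Lemma A.2.** Let $x\in P$ tend to $\bar x\in\partial P$, and let $I=\{i:s_i(\bar x)=0\}$. Then $\liminf\sigma(x)[I]\ge\mathrm{rank}\,A_I$.

*Proof.* We have $H_{[n]\setminus I}\preceq C\cdot\mathrm{Id}$ for a constant $C$, and $H_I\succeq\Lambda A_I^\top A_I$ with $\Lambda\to\infty$. Apply Part 4 of Fact A.1. ∎

**Fact A.3.** If $L$ is a sum of functions on the factors of a product polytope, then a product of basins of depth $\delta$ is a basin of depth $\delta$.

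*Proof.* At a boundary point of the product, one factor lies on the boundary of its basin. The other factors lie in the closures of theirs. ∎

## B Two Cases Without Spurious Minima

### B.1 A Loss That Depends on the Matrix

Let $\Phi(w):=\log\det(A^\top\mathrm{diag}(e^w)A)$ and $w(x):=-2\log s(x)$. The function $\Phi$ is convex by the Cauchy–Binet formula, and $\nabla\Phi(w(x))=\sigma(x)$. Hence
$$F(x):=\Phi(w(x))-\Phi(w(x^*))-\langle c,w(x)-w(x^*)\rangle$$
is nonnegative and vanishes exactly when $\sigma(x)=c$.

**Lemma B.1.** For every instance, $x^*$ is the only local minimizer of $F$ in $P$. In particular, $\sigma$ is injective on $P$.

*Proof.* Put $r_i=s_i(x^*)/s_i(x)$ and $I_\theta=\{i:r_i>\theta\}$. Then $H_{I_\theta}(x)\succeq\theta^2H_{I_\theta}(x^*)$, and the reverse inequality holds for the complement of $I_\theta$. Part 4 of Fact A.1 gives $\sigma(x)[I_\theta]\ge c[I_\theta]$. Therefore
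$$\langle\nabla F(x),x-x^*\rangle=2\sum_ir_i(\sigma_i(x)-c_i)=2\int_0^\infty\big(\sigma(x)[I_\theta]-c[I_\theta]\big)\,d\theta\ge0.$$
So $F$ is nondecreasing along rays from $x^*$.

Suppose that $x\ne x^*$ is a local minimizer. Then $F$ is constant on a subsegment of $[x^*,x]$. By analyticity, $F=0$ on the whole chord of $P$ through these points, so $\sigma=c$ there. Let $\bar x$ be an endpoint of the chord, and let $I$ be its set of tight rows. Lemma A.2 gives $c[I]\ge\mathrm{rank}\,A_I$.

Let $\Pi$ be the orthogonal projection onto the column space of $A(x^*)$. Its block $\Pi_{I,I}$ has trace $c[I]$, the same rank as $A_I$, and eigenvalues in $[0,1]$. This block is therefore a projection, and $\Pi^2=\Pi$ forces $\Pi_{I,[n]\setminus I}=0$. So the column space is closed under zeroing the coordinates outside $I$.

The column space contains $A(x^*)(x^*-\bar x)$, which equals $1$ on $I$. Hence it contains the indicator vector of $I$. This gives $h\ne0$ with $Ah\ge0$, contradicting boundedness. ∎

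Suppose that every $d$ rows of $A$ are independent. Then $\Phi$ is the log-partition function of an exponential family supported on all $d$-subsets of $[n]$, and its mean parameters range over $\Delta$. By the standard duality for exponential families [WJ08, Chapter 3], the conjugate $\Phi^*$ is smooth on $\Delta$, with positive definite Hessian along $\Delta$. Moreover $F(x)=D_A(\sigma(x),c)$, where
$$D_A(p,c):=\Phi^*(c)-\Phi^*(p)-\langle\nabla\Phi^*(p),c-p\rangle.$$
This is a loss in the sense of Definition 4.1.

### B.2 Dimension One

**Lemma B.2.** If $d=1$ and $L(x)=\frac12\|\sigma(x)-c\|_2^2$, then $(x-x^*)L'(x)>0$ for all $x\in P\setminus\{x^*\}$.

*Proof.* Put $r_i=s_i(x^*)/s_i(x)$. No $r_i$ equals $1$. Since $P$ is bounded, they occur on both sides of $1$. Define
$$\alpha=\Big(\sum_i\sigma_ir_i^{-2}\Big)^{-1/2},\qquad\beta=\sum_i\sigma_ir_i,\qquad G(r)=1-\alpha^2/r^2.$$
The power mean inequality gives $\alpha<\beta$. With $Z=\sum_i(r_i-1)^2$, direct calculation gives
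$$\sigma_i=(r_i-1)^2/Z,\qquad\sigma_i-c_i=\sigma_iG(r_i),\qquad(x-x^*)\sigma_i'=2\sigma_i(r_i-\beta).$$
Thus
$$(x-x^*)L'(x)=\frac2Z\sum_i\sigma_i(r_i-1)^2G(r_i)(r_i-\beta).\tag{2}$$
Both $r-\beta$ and $G(r)$ are increasing and have mean zero under $\sigma$. Hence
$$\sum_{r_i>1}\sigma_i(r_i-\beta)\ge0,\qquad\sum_{r_i<1}\sigma_iG(r_i)\le0.\tag{3}$$

Let $f(r)=(r-1)^2G(r)$ and $\kappa=f(\max\{\beta,1\})\ge0$. If $r>\max\{\beta,1\}$, then $f(r)>\kappa$. If $1<r\le\beta$, then $f(r)\le\kappa$. So $f(r)(r-\beta)\ge\kappa(r-\beta)$ for all $r>1$, with strict inequality at the largest $r_i$. By (3), the terms of (2) with $r_i>1$ have positive sum.

Now let $\tilde f(r)=(r-1)^2(\beta-r)$ and $\tilde\kappa=\tilde f(\min\{\alpha,1\})\ge0$. If $r\le\min\{\alpha,1\}$, then $\tilde f(r)\ge\tilde\kappa$. If $\alpha<r<1$, then $\tilde f(r)\le\tilde\kappa$. So $-\tilde f(r)G(r)\ge-\tilde\kappa G(r)$ for all $r<1$. By (3), the remaining terms of (2) have nonnegative sum. ∎

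## C A Polygon for an Arbitrary Loss

Fix an even integer $m\ge10^4$. Constants in $O(\cdot)$ depend only on $m$ in this section.

### C.1 The Detour Points Outward

**Definition C.1.** Let $E:=\{\phi\in\mathbb R^{2m}:\sum_i\phi_i=0\}$, and define
$$\rho(\phi):=\max_{|S|=200}(-\phi[S]),\qquad\mathcal C:=\{\phi\in E:\rho(\phi)=1,\ \phi_{2m}\le1/2\},$$
$$\chi:=m^{-2}(2m\,e_{2m}-\mathbf 1)\in E.$$

The function $\rho$ is positively homogeneous, $200$-Lipschitz in $\ell_\infty$, and positive on $E\setminus\{0\}$. So $\mathcal C$ is compact. It is nonempty because it contains $e_1-e_2$.

**Definition C.2.** Given $\phi\in\mathcal C$, order the indices by $\phi_i$, breaking ties arbitrarily.

- Let $T$ be the top $m$ indices among $[2m-1]$, and let $K=[2m]\setminus T$.
- Let $i_+,i_-$ be the bottom two indices of $T$.
- Let $S$ and $S'$ be the bottom $200$ and the bottom $198$ indices of $[2m]$. Both are subsets of $K$.
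- Choose signs $\zeta_j=\pm1$ for $j\in K$ with $\zeta[S']=\zeta[K]=0$. Set $\zeta_i=0$ for $i\in T$.
- Let $\psi=\chi+\phi$, $\mu=\psi[T]$ and $g=\sqrt{\mu/2}\,(e_{i_+}-e_{i_-})$.

The *detour* $\phi^\circ$ is given by
$$\phi^\circ_i=\psi_i/2-g_i^2/4+m^{-2}\quad(i\in T),\qquad\phi^\circ_j=\phi_j+\frac{3\mu}{4m}\quad(j\in K).$$

The entries of $\phi$ on $[2m-1]\setminus S$ sum to at least $1/2$, and $T$ contains the largest $m$ of them. Thus $\phi[T]\ge1/4$, and
$$\mu=\phi[T]-1/m\ge0.24.\tag{4}$$

**Lemma C.3.** Suppose that $v'\in E$ and $\xi\in\mathbb R$ satisfy
$$\|v'-\phi^\circ-\xi\zeta\|_\infty\le10^{-5}(1+|\xi|).$$
Then $v'=\theta\phi'$ for some $\theta>1$ and $\phi'\in\mathcal C$.

*Proof.* Let $v=\phi^\circ+\xi\zeta$ and $R=\rho(v)$. We have $\phi[S']\le-0.99$, $\zeta[S']=0$ and $\psi_{i_+}+\psi_{i_-}\le2\mu/m$. Testing $\rho$ on $S'\cup\{i_+,i_-\}$ gives
$$R\ge0.99-198\cdot\frac{3\mu}{4m}+\frac\mu4-\frac\mu m-\frac2{m^2}\ge0.99+0.23\mu,$$
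where the second step uses (4) and $m\ge10^4$. Hence $R\ge1.04$ and $\mu\le5R$.

For $j\in K\setminus\{2m\}$ we have $\phi_j\le\phi[T]/m$, so $\phi_j^\circ\le2\mu/m\le0.001R$. At least $200$ of these indices have $\xi\zeta_j=-|\xi|$. Therefore $R\ge200(|\xi|-0.001R)$, which gives $|\xi|\le0.006R$. It follows that
$$v_{2m}\le1/2+0.001R+0.006R\le0.49R,\qquad1+|\xi|\le R.$$
So $\|v'-v\|_\infty\le10^{-5}R$. This implies $\rho(v')\ge0.998R>1$ and $v'_{2m}\le0.491R\le\rho(v')/2$. Take $\theta=\rho(v')$. ∎

### C.2 Scores of Two Weakly Coupled Blocks

**Lemma C.4.** Let $\lambda>0$ be small, and suppose that:

- $M\in\mathbb R^{2m\times2}$ has rows $(1+\alpha_i,\beta_i)$ for $i\in T$ and $(\beta_j,\zeta_j(1+\alpha_j))$ for $j\in K$;
- $\alpha=O(\lambda)$ and $\beta=O(\lambda^{1/2})$;
- $\alpha[T]$ and $\alpha[K]$ are $O(\lambda^{3/2})$, while $\beta[T]$ and $\sum_{j\in K}\zeta_j\beta_j$ are $O(\lambda)$.

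Then the leverage scores $q$ of $M$ satisfy
$$mq_i=1+2\alpha_i+\beta_i^2-\frac1m\sum_{j\in K}\beta_j^2+O(\lambda^{3/2})\qquad(i\in T).$$
The same formula holds with $T$ and $K$ exchanged.

*Proof.* Up to $O(\lambda^{3/2})$, the diagonal entries of $M^\top M/m$ are $1+\frac1m\sum_K\beta_j^2$ and $1+\frac1m\sum_T\beta_i^2$. Its off-diagonal entry is $O(\lambda)$. So its inverse has diagonal entries $1-\frac1m\sum_K\beta_j^2$ and $1-\frac1m\sum_T\beta_i^2$, up to $O(\lambda^{3/2})$, and off-diagonal entry $O(\lambda)$. Evaluate this quadratic form on each row. The cross term is $O(\lambda^{3/2})$. ∎

### C.3 Construction of the Polygon

Write $c_\eta:=(\mathbf 1+\eta\chi)/m$, and denote points of the plane by $(t,y)$.

**Lemma C.5.** There are $\eta_0,y_0>0$ and $0<\nu\le1/(2m)$, depending only on $m$, with the following property. For every $0<\eta\le\eta_0$ and $\phi\in\mathcal C$, there are bounded open polygons $Q_\tau$, each described by $2m$ nonzero rows, such that as $\tau\to0^+$:

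- **Part 1.** The points $(1,0)$ and $(\tau,0)$ lie in $Q_\tau$. Their scores tend to $c_\eta$ and $c_\eta+\eta\phi/m$, respectively.
- **Part 2.** The points $(2\tau,y)$ with $|y|\le y_0$ lie in $Q_\tau$. Their scores converge uniformly to a continuous function $q(y)\in(0,1)^{2m}$. For each such $y$, we have $q(y)=c_\eta+\theta\eta\phi'/m$ for some $\theta>1$ and $\phi'\in\mathcal C$.
- **Part 3.** For small $\tau$, the set
$$Z_\tau:=\{(t,y)\in Q_\tau:\ t\le2\tau,\ \|m\sigma(t,y)-\mathbf 1\|_\infty\le\nu\}$$
is compact and is contained in $\{|y|\le y_0\}$.

*Proof.* Let $E_T\subset E$ be the subspace of vectors that are constant on $T$. We use adjustable parameters $(\chi',\psi')\in E_T\times E$, ranging over a closed ball around $(\chi,\psi)$. Its radius depends only on $m$, and is small enough that
$$\omega:=-\chi'[T]/m\ge m^{-2}/2,\qquad\mu':=\psi'[T]\ge0.2.$$
Set $g'=\sqrt{\mu'/2}\,(e_{i_+}-e_{i_-})$. For $i\in T$ and $j\in K$, set
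$$h_i=\frac{\psi_i'-g_i'^2}2,\qquad k_j=\frac{\psi_j'+\mu'/m}2,\qquad l_j=\frac{\chi_j'-\omega}2.$$
Each of $g',h,k,l$ sums to zero. Define $Q_\tau$ by the slacks
$$\begin{aligned}s_i&=t+\tau(\sqrt\eta\,g_i'y-\eta h_i)&&(i\in T),\\ s_j&=\zeta_jy+(1-t)(1-\eta k_j)+t(1-\sqrt{\eta\omega})(1-\eta l_j)&&(j\in K).\end{aligned}$$

Take $\eta$ small. A row of $T$ with $g_i'=0$ forces $t>-\tau$. The coefficient of $t$ in each $s_j$ is $-\sqrt{\eta\omega}+O(\eta)<0$, so two rows of $K$ with opposite signs bound $t$ from above and bound $|y|$. Thus $Q_\tau$ is bounded. For small $\tau$, it contains $(1,0)$ and all points $(\tau/u,y)$ with $u\in\{1,\frac12\}$ and $|y|\le\frac12$.

At $(1,0)$, multiply the second column of $A(x)$ by $1-\sqrt{\eta\omega}$ and let $\tau\to0$. The limit has the form in Lemma C.4, with $\lambda=\eta$ and
$$\alpha_i=\beta_i=0,\qquad\alpha_j=\eta l_j+O(\eta^2),\qquad\beta_j=-\sqrt{\eta\omega}+O(\eta).$$
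Its score vector $q^*$ is exactly constant on $T$, and
$$mq^*=\mathbf 1+\eta\chi'+O(\eta^{3/2}).\tag{5}$$

At $(\tau/u,y)$, multiply the first column by $\tau/u$. As $\tau\to0$, the rows converge uniformly in $y$ to
$$\frac{(1,\ u\sqrt\eta\,g_i')}{1+u\sqrt\eta\,g_i'y-u\eta h_i}\quad(i\in T),\qquad\frac{(0,\ \zeta_j)}{1+\zeta_jy-\eta k_j}\quad(j\in K).$$
This matrix has rank two. Call its score vector $q(u,y)$. For small $\lambda=\eta+|y|$, Lemma C.4 applies. Up to $O(\lambda^{3/2})$, the parameters are
$$\alpha_i=u\eta h_i,\qquad\beta_i=u\sqrt\eta\,g'_i,\qquad\alpha_j=\eta k_j-\zeta_jy,\qquad\beta_j=0.$$
We obtain
$$\begin{aligned}mq_i(u,y)&=1+\eta\big(u\psi_i'-u(1-u)g_i'^2\big)+O(\lambda^{3/2}),\\ mq_j(u,y)&=1+\eta\big(\psi_j'+(1-u^2)\mu'/m\big)-2\zeta_jy+O(\lambda^{3/2}).\end{aligned}\tag{6}$$
All error terms are uniform over $\phi\in\mathcal C$ and over the ball of parameters.

**Proof of Part 1.** Consider the continuous map
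$$G(\chi',\psi'):=\eta^{-1}\big(mq^*-\mathbf 1,\ mq(1,0)-\mathbf 1\big)\in E_T\times E.$$
By (5) and (6), it differs from the identity by $O(\sqrt\eta)$. For small $\eta$, the map $w\mapsto(\chi,\psi)+w-G(w)$ therefore sends the ball into itself. Brouwer's theorem gives parameters with
$$G(\chi',\psi')=(\chi,\psi),\qquad(\chi',\psi')=(\chi,\psi)+O(\sqrt\eta).$$
We fix these parameters, which proves Part 1.

**Proof of Part 2.** Put $q(y)=q(\frac12,y)$ and $\xi=-2y/\eta$. Since $\lambda/\eta\le1+|\xi|$, equation (6) gives
$$\frac m\eta\big(q(y)-c_\eta\big)=\phi^\circ+\xi\zeta+O(\sqrt\lambda)\,(1+|\xi|).$$
The left side lies in $E$. Choose $y_0\le\frac12$ and $\eta_0$ small enough that $q(y)\in(0,1)^{2m}$ and the error is at most $10^{-5}(1+|\xi|)$. Then Lemma C.3 applies.

**Proof of Part 3.** Let $\nu=\min\{y_0/2,1/(2m)\}$, and take $(t,y)\in Z_\tau$. A row of $T$ with $g_i'=0$ has normal $e_1$ and slack at most $3\tau$. Part 2 of Fact A.1 gives $\|e_1\|_{H^{-1}}\le3\tau$. For $j\in K$ we have $a_j=\zeta_je_2+O(1)e_1$, so
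$$s_j\sqrt{m\sigma_j}=\sqrt m\,\|e_2\|_{H^{-1}}+O(\tau).$$
Take $j,j'\in K$ with opposite signs. Since $|\sqrt{m\sigma_j}-1|\le\nu$, and likewise for $j'$, we get
$$|s_j-s_{j'}|\le\nu(s_j+s_{j'})+O(\tau).$$
Also $s_j=1+\zeta_jy+O(\eta+\tau)$ for all $j\in K$. Hence $|y|\le\nu+O(\eta+\tau)\le y_0$, after decreasing $\eta_0$ if necessary.

The set $Z_\tau$ is bounded and relatively closed in $Q_\tau$. Suppose that it accumulates at a boundary point with tight set $I$. The slacks in $K$ are bounded away from zero on $Z_\tau$, so $I\subseteq T$. If $I\ne T$, then $\sigma[I]\le(m-1)(1+\nu)/m<1$ on $Z_\tau$. If $I=T$, then $\sigma[I]\le1+\nu<2=\mathrm{rank}\,A_T$. Both cases contradict Lemma A.2. ∎

## D A Polygon for the Square Loss

**Lemma D.1.** Let $N\ge3$ and $L(x)=\frac12\|\sigma(x)-c\|_2^2$. For all small $\epsilon>0$, there is a planar instance with $34N$ rows and disjoint basins $U_0,\dots,U_N$ such that:

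- **Part 1.** Each basin has depth $0.1$, with $L<0.24$ inside it and $L=0.24$ on its boundary. Also $x^*\in U_1$ and $0\in U_0$.
- **Part 2.** $\mathrm{vol}(U_0)/\mathrm{vol}(P)\to1$ as $\epsilon\to0$.
- **Part 3.** $\|\sigma(x)-c\|_1\ge2-o(1)$ uniformly on $U_0$.

*Proof.* Asymptotics refer to $\epsilon\to0$ with $N$ fixed. Let $u_1,\dots,u_N$ be equally spaced unit vectors, and let $v_k$ be a unit vector perpendicular to $u_k$. Put $t_k=1-\langle u_k,x\rangle$ and $y_k=\langle v_k,x\rangle$. Let $Q$ be the regular polygon $\{t_k>0\text{ for all }k\}$. The $k$-th group of rows has the following slacks:

- *tip rows*: sixteen copies each of $t_k+\epsilon^2y_k$ and $t_k-\epsilon^2y_k$;
- *wall rows*: one copy each of $t_k+\epsilon^2+\epsilon y_k$ and $t_k+\epsilon^2-\epsilon y_k$.

Add to each slack a generic constant in $(0,\epsilon^5)$, so that rows tight at a common point are linearly independent.

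The tip rows force $t_k>-\epsilon^5$, so $P\subseteq(1+\epsilon^5)Q$. In the *pocket* $P\cap\{t_k\le\epsilon^2\}$, the wall rows force $|y_k|\le3\epsilon$. Thus the pockets are disjoint, and in each pocket the slacks of the other groups are $\Omega(1)$. On $P\cap\{t_k\ge\epsilon^2\}$ we have $\epsilon|y_k|\le3t_k$. Consequently, on that set, in group $k$,
$$\text{the two wall slacks sum to at most }5t_k,\quad\text{and each tip slack is at least }t_k/2.\tag{7}$$

**Proof of Parts 1 and 2.** Let $x_k$ be the point with $(t_k,y_k)=(\epsilon^4,0)$, and set $x^*=x_1$. In these coordinates, multiply the columns of $A(x_k)$ by $\epsilon^4$ and $\epsilon^2$. The tip rows of group $k$ tend to $(1,\pm1)$, and all other rows tend to zero. So $\sigma(x_k)$ tends to $1/16$ on these $32$ rows and to zero elsewhere. Hence
$$\|c\|_2^2\to1/8,\qquad L(x_k)\le1/8+o(1).$$

Next consider a point of $P$ with $t_k=\epsilon^2$. By (7), each wall row of group $k$ contributes at least $1/(25\epsilon^2)$ to $v_k^\top Hv_k$. Every other row contributes $O(1)$. By Part 3 of Fact A.1, the two wall rows have total score at least $1-o(1)$. Their total in $c$ is $o(1)$, so $L\ge1/4-o(1)$, uniformly over such points.

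As $x$ approaches a point of $\partial P$, some score tends to $1$ by Lemma A.2. Since $\|c\|_\infty\le1/16+o(1)$, we have $\liminf L>0.4$ there.

Finally, at a fixed point of $Q$, the $34$ rows of $A(x)$ in each group have a common limit. Every score is therefore at most $1/34+o(1)$, and
$$L\le\tfrac12\big(\|\sigma\|_2^2+\|c\|_2^2\big)\le\tfrac12\big(\tfrac1{17}+\tfrac18\big)+o(1)<0.1.$$

Let $U_k$ be the part of $\{x\in P:L(x)<0.24\}$ in the $k$-th pocket, and let $U_0$ be the rest of that set. The four estimates above give Part 1. Every point of $Q$ lies in $U_0$ for small $\epsilon$, which gives Part 2.

**Proof of Part 3.** On $U_0$ we have $t_1\ge\epsilon^2$. The two wall normals of group $1$ differ by $2\epsilon v_1$. So (7) and Part 2 of Fact A.1 give $2\epsilon\|v_1\|_{H^{-1}}\le5t_1$.

Let $I$ be the set of tip rows of group $1$. The matrix $A(x)_IH^{-1/2}$ has rows $(-u_1\pm\epsilon^2v_1)^\top H^{-1/2}/s_i$. By (7), deleting the $v_1$ term changes each row by at most $5\epsilon$, and it leaves a matrix of rank one. Thus the second singular value of $A(x)_IH^{-1/2}$ is $O(\epsilon)$. Its first singular value is at most $1$. Hence $\sigma(x)[I]\le1+o(1)$, while $c[I]=2-o(1)$. Both vectors sum to $2$, so Part 3 follows. ∎

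## E Main Theorems

**Theorem E.1** (Formal version of Theorem 1.2, general losses). Let $d\ge2$ and $n\ge2d+20000$, with $n-2d$ divisible by $4$. Let $D$ be any loss on $\Delta$. Then:

- **Part 1.** There is an instance with a trap $U$ and a number $\Lambda$ such that $L<\Lambda$ on $U$ and $L=\Lambda$ on $\partial U$. In particular, no continuous path along which $L$ is nonincreasing can leave $U$.
- **Part 2.** The set $U$ remains a trap under all sufficiently small perturbations of $(A,b,x^*)$.

**Proof of Part 1.** Write $n=2m+2(d-2)$, where $m\ge10^4$ is even. Take $\eta_0,y_0,\nu$ from Lemma C.5. Our polytope will be
$$P=Q_\tau\times(-1,1)^{d-2},$$
where the cube has slacks $1\pm z_l$. The score map of the cube is a homeomorphism onto the convex set
$$\mathcal V=\{(\pi_1,1-\pi_1,\dots,\pi_{d-2},1-\pi_{d-2}):0<\pi_l<1\}.$$
For $d=2$ this factor is absent.

*Step 1: localization.* Let $\bar c=(\mathbf 1/m,\mathbf 1/2)$, and let
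$$\mathcal B=\{p\in\Delta:\|p-\bar c\|_\infty\le\nu/m\}.$$
This is a compact convex neighborhood of $\bar c$ in $\Delta$, and $D(\cdot,\bar c)$ is positive on its boundary. By continuity, there are $\delta>0$ and an open neighborhood $\mathcal O\subset\mathcal B$ of $\bar c$ such that $D>\delta$ on $\partial\mathcal B\times\mathcal O$. By (1),
$$c'\in\mathcal O\ \text{ and }\ D(p',c')\le\delta\quad\Longrightarrow\quad p'\in\mathcal B.\tag{8}$$

*Step 2: the extremal score vector.* Set
$$\hat c=(c_\eta,\mathbf 1/2),\qquad\Omega=(c_\eta+\eta\,\mathcal C/m)\times\mathcal V.$$
Fix $\eta\le\eta_0$ so small that $\hat c\in\mathcal O$, $\Omega\subset\Delta$, and $\inf_\Omega D(\cdot,\hat c)<\delta$. The set $\Omega\cap\mathcal B$ is compact. By (8), the infimum is attained at some point
$$p=(c_\eta+\eta\phi/m,\ \pi).$$
Apply Lemma C.5 to this $\eta$ and $\phi$.

*Step 3: the barrier.* Consider the compact set
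$$\Gamma=\{(q(y),\pi'):\ |y|\le y_0,\ \pi'\in\mathcal V,\ \|\pi'-\mathbf 1/2\|_\infty\le\nu/m\}\subset\Delta.$$
Let $p'\in\Gamma$. By Part 2 of Lemma C.5 and the convexity of $\mathcal V$, there is $\theta>1$ with $\hat c+(p'-\hat c)/\theta\in\Omega$. Then (1) and the minimality of $p$ give $D(p',\hat c)>D(p,\hat c)$. We can therefore choose $\Lambda$ with
$$D(p,\hat c)<\Lambda<\min\Big\{\delta,\ \min_\Gamma D(\cdot,\hat c)\Big\}.$$

*Step 4: the trap.* Let $x^*=(1,0,\mathbf 0)$ and $\hat x=(\tau,0,\hat z)$, where $\hat z$ is the point of the cube with scores $\pi$. As $\tau\to0$, we have $\sigma(x^*)\to\hat c$ and $\sigma(\hat x)\to p$. So for small $\tau$, we have $\sigma(x^*)\in\mathcal O$ and $L(\hat x)<\Lambda$. Define
$$U=\{(t,y,z)\in P:\ t<2\tau,\ L(t,y,z)<\Lambda\}.$$

By (8), every point with $t\le2\tau$ and $L\le\Lambda$ has scores in $\mathcal B$. It therefore lies in the product of $Z_\tau$ with a fixed compact subcube. Part 3 of Lemma C.5 shows that $\overline U$ is a compact subset of $P$, on which $|y|\le y_0$.

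By Part 2 of Lemma C.5, any point of $\overline U$ with $t=2\tau$ has scores within $o(1)$ of $\Gamma$, uniformly as $\tau\to0$. Since $D$ is continuous and $\Gamma$ is compact, such a point has $L>\Lambda$ for small $\tau$. This is impossible on $\overline U$.

Hence $L=\Lambda$ on $\partial U$. Since $\hat x\in U$ and $x^*\notin\overline U$, the set $U$ is a trap.

**Proof of Part 2.** Boundedness of $P$ and the inclusion $\overline U\cup\{x^*\}\subset P$ persist under small perturbations. So does the strict inequality $L(\hat x)<\min_{\partial U}L$, by continuity and compactness. ∎

**Theorem E.2** (Formal version of Theorem 1.2, separable losses). For every $\ell$ as in Definition 4.1, there are $\delta,\gamma>0$ with the following property. For every $d\ge2$, there is an instance with $n\le10^4d$ rows on which the separable loss defined by $\ell$ satisfies:

- **Part 1.** There are at least $2^{\lfloor d/2\rfloor}-1$ disjoint traps of depth $\delta$.
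- **Part 2.** If $\ell$ is twice continuously differentiable, then gradient flow from a uniformly random point of $P$ converges to $x^*$ with probability at most $(1-\gamma)^{\lfloor d/2\rfloor}$.

*Proof.* Take the planar instance constructed in Theorem E.1 with $m=10^4$, and let $U$ be its trap. By Lemma B.1, a small disc around the target is a second basin, disjoint from $U$.

Form the product of $\lfloor d/2\rfloor$ copies. For odd $d$, add the factor $(-1,1)$ with target $0$ and basin $(-\frac12,\frac12)$. Fact A.3 gives $2^{\lfloor d/2\rfloor}$ disjoint basins whose depth is bounded below independently of $d$. All but one are traps.

Gradient flow acts separately on the factors, and a factor that starts in $U$ stays there. Let $\gamma$ be the fraction of the polygon's area occupied by $U$. The starting points of the factors are independent, which gives Part 2. ∎

**Theorem E.3** (Formal version of Theorem 1.3). Let $d\ge2$, $N\ge3$ and $\gamma\in(0,1)$. There is an instance with $n\le17Nd$ rows and $0\in P$ on which $L(x)=\frac12\|\sigma(x)-c\|_2^2$ satisfies:

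- **Part 1.** There are at least $(N+1)^{\lfloor d/2\rfloor}-1\ge(n/17d)^{\lfloor d/2\rfloor}$ disjoint traps of depth $0.1$.
- **Part 2.** With probability at least $1-\gamma$, gradient flow from a uniformly random point of $P$ has $\|\sigma(x)-c\|_1\ge0.6d$ at all times.
- **Part 3.** For every diagonal $W$, gradient flow on $L(x)+\frac12\|WAx\|_2^2$ from the origin has $\|\sigma(x)-c\|_1\ge0.6d$ at all times.

*Proof.* Form the product of $\lfloor d/2\rfloor$ copies of the polygon in Lemma D.1. For odd $d$, add the factor $(-1,1)$ with target $0$. The loss on that factor tends to $1/4$ at both ends, so it has a basin of depth $0.1$.

**Proof of Part 1.** Apply Fact A.3 and Part 1 of Lemma D.1.

**Proof of Part 2.** For small $\epsilon$, every planar factor starts in $U_0$ with probability at least $1-\gamma/d$. So with probability at least $1-\gamma$, all of them do. The loss of each factor is nonincreasing along the flow, so each stays in $U_0$. Part 3 of Lemma D.1 gives
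$$\|\sigma(x)-c\|_1\ge(2-o(1))\lfloor d/2\rfloor\ge0.6d.$$

**Proof of Part 3.** Since $A$ is block diagonal and $W$ is diagonal, the regularized objective is also a sum over the factors. In each planar factor, the regularizer is nonnegative and vanishes at the origin. The square loss of that factor therefore never exceeds its initial value, which is less than $0.24$. So the factor stays in $U_0$, and the same bound applies. ∎
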